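# Quasi-conjugacy of hierarchical processes without latent tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard posterior characterizations of hierarchical Pitman–Yor processes and hierarchical normalized random measures are conditional on latent tables. We show that, if the group-level Pitman–Yor discount satisfies $\sigma\le 1/2$, the Dirichlet weights of Pitman's exchangeable formula remain exactly valid given the data alone. They are independent across groups, and the hierarchy acts only through the remainder measure. For $\sigma>1/2$ the same holds with a larger discount, and we identify the smallest constant that works for all data sets and all numbers of groups. The base measures may be arbitrary discrete random probabilities, so that hierarchies of any depth with data at the leaves are covered. A similar decomposition, with a bound on the mean of the remainder weight, holds for normalized random measures whose Lévy density satisfies two monotonicity conditions. For these models we deduce a finite-sample coupling with the Bayesian bootstrap, posterior contraction at discrete distributions, and a Bernstein–von Mises theorem when the number of distinct values is of smaller order than the square root of the sample size.

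**Keywords:** Bayesian nonparametrics, Bernstein–von Mises theorem, Hierarchical processes, Pitman–Yor process, Posterior distribution, Stochastic order.

**AMS Classification:** 60G57; 62G20; 60E15.

## 1 Introduction

Hierarchies of discrete random probabilities are a basic tool for modelling several related samples. The best known examples are the hierarchical Dirichlet process [16] and the hierarchical Pitman–Yor process [15]. Camerlenghi, Lijoi, Orbanz and Prünster [2] determined the partition structure and the posterior of the latter, and of hierarchies of normalized random measures with independent increments (NRMIs). See [1, 4] for later developments concerning partitions.

The posterior characterizations of [2] are conditional on the unobserved tables of the Chinese restaurant franchise. Catalano and Del Sole [3] remove the tables for hierarchies whose root measure is left unnormalized, a class that includes the models of [2] with a stable lower level. Their description involves latent variables and jump vectors with non-standard laws. The present paper shows that the original models have an explicit Dirichlet component which involves no latent variable, and that the remainder has small weight whenever the distinct values are few relative to the sample size.

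### 1.1 Quasi-conjugacy and tables

Let $\boldsymbol X$ consist of $d$ samples of sizes $N_1,\dots,N_d\ge1$, the $i$-th being drawn from a random probability $\tilde p_i$ on a Polish space $\mathbb X$. Denote by $X_1^*,\dots,X_k^*$ the distinct values and by $n_{i,j}$ the frequency of $X_j^*$ in sample $i$. Set $J_i=\{j:n_{i,j}\ge1\}$ and $k_i=|J_i|$.

Suppose first that $\tilde p_i$ is a Pitman–Yor process $\mathrm{PY}(\sigma,\theta;P_0)$ with $P_0$ diffuse, independent of the other groups. By [10], its posterior is the law of

$$\sum_{j\in J_i}W_{i,j}\,\delta_{X_j^*}+W_{i,0}\,\tilde r_i,\tag{1}$$

where $\tilde r_i$ is a random probability and

$$\big(W_{i,0},(W_{i,j})_{j\in J_i}\big)\sim\mathrm{Dir}\big(\theta+k_i\sigma,\ (n_{i,j}-\sigma)_{j\in J_i}\big).\tag{2}$$

This property is known as quasi-conjugacy. In the hierarchical model, [2, Theorem 13] gives (1) conditionally on the tables, with weights

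$$\mathrm{Dir}\big(\theta+\bar\ell_{i\bullet}\sigma,\ (n_{i,j}-\ell_{i,j}\sigma)_{j\in J_i}\big).\tag{3}$$

Here $\ell_{i,j}\in\{1,\dots,n_{i,j}\}$ is the number of tables serving dish $j$ in restaurant $i$, and $\bar\ell_{i\bullet}=\sum_j\ell_{i,j}$. These counts are dependent across restaurants, and their total can be of much larger order than $k_i$.

Our main result, Theorem 2, states that **for $\sigma\le1/2$ the hierarchical posterior given the data alone has the form (1), with the weights (2)**. In other words, one may put $\ell_{i,j}=1$ in (3) without error, at the cost of changing the remainder $\tilde r_i$. For $\sigma>1/2$ this is false, but the representation holds with a larger discount whose optimal value we determine.

Allowing one table per dish is a familiar approximation, which leads to Kneser–Ney smoothing [6, 15]. Large sample properties of exchangeable Pitman–Yor and NRMI posteriors with diffuse base measure are studied in [5, 7, 17]. We are not aware of an exact representation of the form (1)–(2) for discrete base measures, nor of a Bernstein–von Mises theorem for the group-level probabilities of these hierarchical models.

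### 1.2 Outline

Section 2 describes the models and the constants entering the results. Section 3 contains the posterior characterizations and the optimality of the discount. Their large sample consequences are derived in Section 4. All proofs are in the appendix. They rest on a monotonicity property of infinitely divisible densities and on a correlation inequality for Dirichlet vectors.

## 2 Hierarchical normalized random measures

Let $c>0$, and let $\rho$ be a Lévy density on $(0,\infty)$ with $\int\rho(s)\,\mathrm ds=\infty$ and $\int\min(1,s)\rho(s)\,\mathrm ds<\infty$. Put

$$\psi(u)=\int_0^\infty(1-\mathrm e^{-us})\rho(s)\,\mathrm ds,\qquad\tau_m(u)=\int_0^\infty s^m\mathrm e^{-us}\rho(s)\,\mathrm ds.$$

Denote by $H_t$ the law with Laplace transform $\mathrm e^{-t\psi}$. Thus $H_0=\delta_0$, while $H_t(\{0\})=0$ for $t>0$.

If $Q$ is a discrete probability on $\mathbb X$, the completely random measure (CRM) $\tilde\mu$ with intensity $\rho(s)\,\mathrm ds\,cQ(\mathrm dx)$ gives independent masses, with laws $H_{cQ(\{x\})}$, to the atoms $x$ of $Q$. Its total mass has law $H_c$. We write $\mathrm{CRM}_\theta(\rho,c,Q)$ for its law reweighted by $\tilde\mu(\mathbb X)^{-\theta}/m_\theta$, where $m_\theta=\int t^{-\theta}H_c(\mathrm dt)$.

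Let $\boldsymbol Q=(Q_1,\dots,Q_d)$ be almost surely discrete random probabilities with an **arbitrary** joint law, and set

$$\tilde\mu_i\mid\boldsymbol Q\ \overset{\text{ind}}{\sim}\ \mathrm{CRM}_\theta(\rho,c,Q_i),\qquad\tilde p_i=\tilde\mu_i/\tilde\mu_i(\mathbb X).\tag{4}$$

Given these measures the observations are independent, those of sample $i$ having law $\tilde p_i$.

The *two-level model* of [2] is the case $Q_1=\dots=Q_d=\tilde p_0$, with $\tilde p_0$ an NRMI or a Pitman–Yor process with diffuse base measure $P_0$. In a tree of any depth with data at the leaves, $Q_i$ is the random probability at the parent of leaf $i$. We consider two specifications of (4).

### 2.1 Hierarchical NRMIs

Here $\theta=0$, so that $\tilde p_i$ is conditionally an NRMI [13]. We assume that, for some $\sigma\in[0,1)$ and $b\ge0$:

**(H1)** $s\mapsto s^{1+\sigma}\mathrm e^{bs}\rho(s)$ is nondecreasing;

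**(H2)** either $b=0$, or $s\mapsto s\,\mathrm e^{b's}\rho(s)$ is nonincreasing for some $b'>0$.

Note that $b=0$ forces $\sigma>0$. We associate with this model the constant

$$a=\bar a(\sigma):=\sum_{r\ge1}\big(1-r(1-\sigma)\big)_+,$$

which equals $\sigma$ when $\sigma\le1/2$.

**Example 1.** Both conditions hold for any finite sum $\rho(s)=\sum_rc_rs^{-1-\sigma_r}\mathrm e^{-b_rs}$ with $c_r,b_r>0$ and $\sigma_r\in[0,1)$. Take $\sigma=\max_r\sigma_r$, $b=\max_rb_r$ and $b'=\min_rb_r$. This covers the gamma, inverse Gaussian and generalized gamma CRMs. Stable CRMs satisfy the conditions with $b=0$.

### 2.2 Hierarchical Pitman–Yor processes

Here $c=1$ and $\psi(u)=u^\sigma$, with $\sigma\in(0,1)$ and $\theta>-\sigma$. Then $\tilde p_i\mid\boldsymbol Q\sim\mathrm{PY}(\sigma,\theta;Q_i)$ by [11], and (H1) holds with $b=0$. Let $f_\sigma$ be the density of $H_1$. For this model we take

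$$a=a_*(\sigma):=\min\{a'\in\mathbb R:\ s^{1+a'}f_\sigma(s)\text{ is nondecreasing}\}.$$

This is the function $R$ of Simon [14, Theorem, Lemma 3 and (10)]. He proved that $a_*(\sigma)=\sigma$ for $\sigma\le1/2$, and that $\sigma<a_*(\sigma)\le\sigma/(1-\sigma)$ for $\sigma>1/2$. Lemma 1 below also gives $a_*\le\bar a$.

In either specification, define for $j\in J_i$

$$\alpha_{i,j}=n_{i,j}-\min\{a,\sigma n_{i,j}\},\qquad\alpha_{i\bullet}=\sum_{j\in J_i}\alpha_{i,j}.\tag{5}$$

Then $\alpha_{i,j}>0$, $\alpha_{i\bullet}\ge(1-\sigma)N_i$ and $N_i-\alpha_{i\bullet}\le ak_i$. If $\sigma\le1/2$, then $\alpha_{i,j}=n_{i,j}-\sigma$.

## 3 Posterior characterizations

Put $q_{i,j}=Q_i(\{X_j^*\})$. Given $\boldsymbol Q$ the data take countably many values, so the conditional law of the $\tilde\mu_i$'s given $(\boldsymbol Q,\boldsymbol X)$ follows from Bayes' formula. We obtain the posterior by mixing this law over any version of the law of $\boldsymbol Q$ given $\boldsymbol X$ under which $q_{i,j}>0$ for all $i$ and $j\in J_i$. With this convention our results hold for every data set. In the two-level model we use the version (7) below, which is that of [2] averaged over the tables.

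We first sum out the tables dish by dish. By Faà di Bruno's formula,

$$\int s^n\mathrm e^{-us}H_t(\mathrm ds)=\mathrm e^{-t\psi(u)}B_n(t,u),\qquad B_n(t,u)=\sum_\pi t^{|\pi|}\prod_{C\in\pi}\tau_{|C|}(u),\tag{6}$$

where $\pi$ ranges over the partitions of $\{1,\dots,n\}$. Set

$$L_i(u;Q_i)=\frac{u^{N_i+\theta-1}\mathrm e^{-c\psi(u)}}{\Gamma(N_i+\theta)\,m_\theta}\prod_{j\in J_i}B_{n_{i,j}}(cq_{i,j},u).$$

As in [8], introduce variables $U_i$ which, given everything else, are independent and gamma distributed with shape $N_i+\theta$ and rate $\tilde\mu_i(\mathbb X)$. The next statement is a routine Bayes computation, parallel to those of [3, 8].

**Proposition 1.** *(i) Given $(\boldsymbol X,\boldsymbol Q)$, the pairs $(U_i,\tilde\mu_i)$ are independent and $U_i$ has density proportional to $L_i(\cdot\,;Q_i)$. Given also $\boldsymbol U$,*

$$\tilde\mu_i=\tilde\mu_i^*+\sum_{j\in J_i}S_{i,j}\,\delta_{X_j^*},$$

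*with independent summands. The CRM $\tilde\mu_i^*$ has intensity $\mathrm e^{-U_is}\rho(s)\,\mathrm ds\,cQ_i(\mathrm dx)$ restricted to $x\notin\{X_j^*:j\in J_i\}$. The law of $S_{i,j}$ is proportional to $s^{n_{i,j}}\mathrm e^{-U_is}H_{cq_{i,j}}(\mathrm ds)$.*

*(ii) In the two-level model, let $\Lambda_k$ be the posterior of $\tilde p_0$ given the exchangeable sample $(X_1^*,\dots,X_k^*)$. The posterior of $(\tilde p_0,\boldsymbol U)$ given $\boldsymbol X$ is proportional to*

$$\frac{\prod_{i=1}^dL_i(u_i;p)}{\prod_{j=1}^kp(\{X_j^*\})}\ \Lambda_k(\mathrm dp)\,\mathrm d\boldsymbol u.\tag{7}$$

### 3.1 Hierarchical NRMI posterior

The laws of the jumps $S_{i,j}$ depend on the base measures. The following theorem extracts from each jump a gamma variable whose shape does not. It is a counterpart of [2, Theorem 10] with no conditioning on tables.

**Theorem 1.** *Consider a hierarchical NRMI satisfying* (H1)–(H2). *For every data set, the posterior can be realized together with independent variables $G_{i,j}\sim\mathrm{Ga}(\alpha_{i,j},1)$, independent of $(\boldsymbol Q,\boldsymbol U)$, so that*

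$$\tilde\mu_i=\tilde\mu_i^*+\sum_{j\in J_i}\frac{G_{i,j}+\Delta_{i,j}}{U_i+b}\,\delta_{X_j^*},\qquad\Delta_{i,j}\ge0.\tag{8}$$

*Consequently,*

$$\tilde p_i=(1-R_i)\sum_{j\in J_i}D_{i,j}\,\delta_{X_j^*}+R_i\,\tilde r_i.\tag{9}$$

*Here $\tilde r_i$ is a random probability, and the vectors $(D_{i,j})_{j\in J_i}\sim\mathrm{Dir}((\alpha_{i,j})_{j\in J_i})$ are independent of each other and of $\boldsymbol Q$. The weight $R_i\in[0,1]$ satisfies*

$$\mathbb E[R_i\mid\boldsymbol X]\le\frac{2a}{(1-\sigma)^2}\,\frac{k_i}{N_i}+C\,N_i^{-1/(1+\sigma)}.\tag{10}$$

*The constant $C$ depends only on $(\rho,c,\sigma,b,b')$, and it is zero if $b=0$.*

The excess $\Delta_{i,j}$ is an explicit quantile transform of $G_{i,j}$, given in (15). Thus (8) and Proposition 1 describe the whole posterior of the two-level model.

### 3.2 Hierarchical PY posterior

When $b=0$ the variables $U_i$ can be eliminated too, and the remainder weight has an exact beta law.

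**Theorem 2.** *Consider a hierarchical Pitman–Yor process, or a hierarchical NRMI satisfying* (H1) *with $b=0$. For every law of $\boldsymbol Q$ and every data set, the posterior of $(\boldsymbol Q,\tilde p_1,\dots,\tilde p_d)$ can be realized so that*

$$\tilde p_i=\sum_{j\in J_i}W_{i,j}\,\delta_{X_j^*}+W_{i,0}\,\tilde r_i,\qquad i=1,\dots,d.$$

*Here the $\tilde r_i$'s are random probabilities, and the vectors*

$$\boldsymbol W_i=\big(W_{i,0},(W_{i,j})_{j\in J_i}\big)\sim\mathrm{Dir}\big(\theta+N_i-\alpha_{i\bullet},\ (\alpha_{i,j})_{j\in J_i}\big)$$

*are independent of each other and of $\boldsymbol Q$. If $\sigma\le1/2$, the law of $\boldsymbol W_i$ is* (2).

Taking expectations gives the prediction rule

$$\mathbb P[X_{i,N_i+1}\in\cdot\mid\boldsymbol X]=\sum_{j\in J_i}\frac{\alpha_{i,j}}{\theta+N_i}\,\delta_{X_j^*}+\frac{\theta+N_i-\alpha_{i\bullet}}{\theta+N_i}\,\pi_i,\tag{11}$$

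for some probability $\pi_i$ depending on the data. For $\sigma\le1/2$ the exact Bayesian rule therefore has the absolute discounting form, with discount $\sigma$ and a suitable back-off distribution. The next result shows that the constant $a_*(\sigma)$ cannot be lowered, even in (11) and even with two levels.

**Theorem 3.** *Consider the two-level model with $\tilde p_i\mid\tilde p_0\sim\mathrm{PY}(\sigma,\theta;\tilde p_0)$ and $\tilde p_0\sim\mathrm{PY}(\sigma_0,\theta_0;P_0)$, where $\sigma,\sigma_0\in(0,1)$, $\theta>-\sigma$ and $\theta_0>-\sigma_0$. For every $a'<a_*(\sigma)$ there are a number of groups $d$ and a data set such that $n_{1,1}\ge1$ and*

$$\mathbb P[X_{1,N_1+1}=X_1^*\mid\boldsymbol X]<\frac{n_{1,1}-a'}{\theta+N_1}.$$

*In particular, (1)–(2) hold for all $d$ and all data sets if and only if $\sigma\le1/2$.*

**Example 2.** The threshold is visible with two observations. Let $\theta=0$, fix a base measure with mass $q$ at $x$, and observe $x$ twice. One table and two tables have posterior odds $(1-\sigma):\sigma q$, so the predictive probability of $x$ is

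$$\frac{2-\sigma}{2}+\frac{\sigma q}{2}\,\frac{1-2\sigma+2\sigma q}{1-\sigma+\sigma q}.$$

This is at least $(2-\sigma)/2$ for all $q\in(0,1]$ exactly when $\sigma\le1/2$.

**Remark 1.** Take the model of Theorem 3 with $d$ fixed and equal sample sizes. Under the prior, $\bar\ell_{i\bullet}$ grows like $N_i^\sigma$, whereas $k$ grows like $N_i^{\sigma\sigma_0}$ [2, Theorem 8]. The remainder weight in (3) is then of order $N_i^{\sigma-1}$. In Theorem 2 it is of order at most $N_i^{\sigma\sigma_0-1}$.

**Remark 2.** The measure $\tilde r_i$ may charge the observed values. We do not claim that it is a Pitman–Yor process or that it is independent of $\boldsymbol W_i$. Theorem 2 therefore does not by itself provide an exact sampler.

## 4 Large sample behaviour

Let $\|p-p'\|=\sup_A|p(A)-p'(A)|$. The Bayesian bootstrap of sample $i$ is the random probability $\tilde\beta_i$ with weights $\mathrm{Dir}((n_{i,j})_{j\in J_i})$ on the values of that sample. In this section the model is a hierarchical Pitman–Yor process, or a hierarchical NRMI satisfying (H1)–(H2). Constants $C$ depend only on the group-level parameters. In particular, they do not depend on $d$, on the law of $\boldsymbol Q$ or on the data.

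**Theorem 4.** *For every data set, the posterior of $(\tilde p_1,\dots,\tilde p_d)$ can be coupled with independent Bayesian bootstraps so that, for every $i$,*

$$\mathbb E\big[\|\tilde p_i-\tilde\beta_i\|\mid\boldsymbol X\big]\le C\Big(\frac{k_i}{N_i}+\mathbb 1_{\{b>0\}}N_i^{-1/(1+\sigma)}\Big).\tag{12}$$

*Conversely, in the model of Theorem 3 with $\theta,\theta_0>0$, every coupling satisfies*

$$\sum_{i=1}^d(\theta+N_i)\,\mathbb E\big[\|\tilde p_i-\tilde\beta_i\|\mid\boldsymbol X\big]\ge\sigma_0\min\{\sigma,\theta/\theta_0\}\,k.\tag{13}$$

In the latter model, with $d$ fixed and comparable sample sizes, the distance from the Bayesian bootstrap is thus of exact order $k/N_1$ for every data set.

We now let some samples be drawn from fixed discrete distributions, and denote by $\hat P_i$ their empirical measures. For a discrete $P$ put

$$\varepsilon_N(P)=\sum_x\min\Big\{P(\{x\}),\sqrt{P(\{x\})/N}\Big\},$$

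which tends to zero by dominated convergence.

**Theorem 5.** *Suppose that, for each $i\le m$, sample $i$ is i.i.d. from a discrete distribution $P_i$. The other samples, and their number, are arbitrary.*

*(i) For $i\le m$, the expectation of $\mathbb E[\|\tilde p_i-P_i\|\mid\boldsymbol X]$ over the data is at most $C\varepsilon_{N_i}(P_i)$.*

*(ii) Fix $m$ and a countable, uniformly bounded class $\mathcal F$ of measurable functions that is Donsker for $P_1,\dots,P_m$. Let $N_1,\dots,N_m\to\infty$ at any relative rates, and suppose that $k_i/\sqrt{N_i}\to0$ in probability for $i\le m$. Then the posterior law of $(\sqrt{N_i}(\tilde p_i-\hat P_i))_{i\le m}$ converges in probability, for the bounded Lipschitz metric on $\ell^\infty(\mathcal F)^m$, to the law of independent $P_i$-Brownian bridges.*

The condition on $k_i$ holds whenever $\sum_x\sqrt{P_i(\{x\})}<\infty$. It is the condition under which the bias of the exchangeable Pitman–Yor posterior is shown to vanish in [5]. That paper also gives a bias-corrected theorem without the condition, which we do not obtain for hierarchical models.

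## A Proofs

We write $\le_{\rm st}$ for the usual stochastic order and use the following facts from [9]. On a Polish space with a closed partial order $\preceq$, two laws satisfy $\int F\,\mathrm dP\le\int F\,\mathrm dP'$ for all bounded measurable nondecreasing $F$ if and only if they have a coupling with $Y\preceq Y'$ almost surely. This order is preserved by products and by weak limits.

### A.1 Proof of Proposition 1

Fix $\boldsymbol Q$. The samples are then independent, so we consider one of them and drop the index $i$. Let $T=\tilde\mu(\mathbb X)$ and $S_j=\tilde\mu(\{X_j^*\})$. The probability of the sample given $\tilde\mu$ is $T^{-N}\prod_jS_j^{n_j}$. Hence the joint law of $(U,\tilde\mu)$, on the event that this sample is observed, has density

$$\frac{u^{N+\theta-1}}{\Gamma(N+\theta)\,m_\theta}\,\mathrm e^{-uT}\prod_{j\in J}S_j^{n_j}\tag{14}$$

with respect to the product of $\mathrm du$ and the law of the untilted CRM. Under that law the $S_j$'s and the restriction of $\tilde\mu$ to the other points are independent, and (14) factorizes accordingly. Exponential tilting multiplies the Lévy intensity of the restriction by $\mathrm e^{-us}$. By (6), integrating out $\tilde\mu$ gives $L(u;Q)$. This proves (i).

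For (ii), fix the partition of the observations and condition on $\tilde p_0=p$. On the event that this partition occurs, $(X_1^*,\dots,X_k^*,\boldsymbol U)$ has density $\prod_iL_i(u_i;p)/\prod_jp(\{x_j\})$ with respect to $\prod_jp(\mathrm dx_j)\,\mathrm d\boldsymbol u$, on tuples of distinct points. By definition of $\Lambda_k$, on such tuples the measure $\mathbb P[\tilde p_0\in\mathrm dp]\prod_jp(\mathrm dx_j)$ is a constant multiple of $\Lambda_k(\mathrm dp\mid x_1,\dots,x_k)\prod_jP_0(\mathrm dx_j)$. This yields (7). □

### A.2 Three lemmas

The first lemma transfers (H1) from the Lévy density to the laws $H_t$, with an exponent that does not depend on $t$. The reduction to complete monotonicity follows Simon's treatment of the stable case [14]. The recursion below handles a general $\rho$.

**Lemma 1.** *Under* (H1), *for every $t>0$ the law $H_t$ has a density $h_t$ such that $s^{1+\bar a(\sigma)}\mathrm e^{bs}h_t(s)$ is nondecreasing.*

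*Proof.* For $\lambda>0$ put $z=\lambda+b$, $\varphi=\mathrm e^{-t\psi(\lambda)}$ and $\kappa=t\tau_1(\lambda)$. Both $\varphi$ and $\kappa$ are completely monotone (c.m.), and $\varphi'=-\kappa\varphi$. By (H1) there is a measure $\gamma$ on $[0,\infty)$ with $ts^{1+\sigma}\mathrm e^{bs}\rho(s)=\gamma([0,s])$ for almost all $s$. Hence

$$\kappa=\int\gamma(\mathrm dr)\int_r^\infty s^{-\sigma}\mathrm e^{-zs}\,\mathrm ds,$$

and the function

$$\eta:=-z\kappa'-(1-\sigma)\kappa=\int r^{1-\sigma}\mathrm e^{-zr}\,\gamma(\mathrm dr)$$

is c.m. Define $e_r=1-r(1-\sigma)$, $a_m=\sum_{r>m}(e_r)_+$ and

$$\Phi_m=(z\kappa^{m+1}+a_m\kappa^m)\,\varphi\ge0,\qquad m\ge0.$$

We have

$$-(z\kappa^{m+1})'=(m+1)\kappa^m\eta-e_{m+1}\kappa^{m+1},\qquad a_m-e_{m+1}=a_{m+1}+(-e_{m+1})_+.$$

Therefore

$$-\Phi_m'=\Phi_{m+1}+\Big[(m+1)\kappa^m\eta-a_m(\kappa^m)'+(-e_{m+1})_+\kappa^{m+1}\Big]\varphi.$$

The last term is c.m. Induction on $n$, simultaneously for all $m$, gives $(-1)^n\Phi_m^{(n)}\ge0$. By Bernstein's theorem, $\Phi_0$ is the Laplace transform of a nonnegative measure $\nu$.

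On the other hand $a_0=\bar a$, and $\Phi_0=-(\lambda+b)\varphi'+\bar a\varphi$ is the Laplace transform of the Schwartz distribution $(sH_t)'+(bs+\bar a)H_t$. This distribution therefore equals $\nu$. On $(0,\infty)$ we obtain

$$(s^{1+\bar a}\mathrm e^{bs}H_t)'=s^{\bar a}\mathrm e^{bs}\nu\ge0.$$

A distribution with nonnegative derivative is a nondecreasing function. Since $H_t(\{0\})=0$, the lemma follows. □

In the Pitman–Yor case $h_t(s)=t^{-1/\sigma}f_\sigma(t^{-1/\sigma}s)$, so the conclusion also holds with $a_*(\sigma)$. Thus $s^{1+a}\mathrm e^{bs}h_t(s)$ is nondecreasing in both specifications.

**Lemma 2.** *Let $n\ge1$, $t>0$ and $\alpha=n-\min\{a,\sigma n\}$. There are a nondecreasing function $g\ge0$ and $t'\in\{0,t\}$ such that the measure $s^nH_t(\mathrm ds)$ is the convolution of $y^{\alpha-1}\mathrm e^{-by}g(y)\,\mathrm dy$ with $H_{t'}$.*

*Proof.* If $a\le\sigma n$, take $t'=0$ and $g(y)=y^{1+a}\mathrm e^{by}h_t(y)$.

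Otherwise $\alpha=n(1-\sigma)$. For $\beta>0$, let $\mathcal C(\beta)$ be the cone of functions $y^{\beta-1}\mathrm e^{-by}g(y)$ with $g\ge0$ nondecreasing. The convolution of an element of $\mathcal C(\beta_1)$ with one of $\mathcal C(\beta_2)$ equals

$$y^{\beta_1+\beta_2-1}\mathrm e^{-by}\int_0^1v^{\beta_1-1}(1-v)^{\beta_2-1}g_1(vy)\,g_2((1-v)y)\,\mathrm dv,$$

so it belongs to $\mathcal C(\beta_1+\beta_2)$. By (H1), $y^m\rho(y)\in\mathcal C(m-\sigma)\subset\mathcal C(m(1-\sigma))$ for $m\ge1$. Hence $B_n(t,\cdot)$ is the Laplace transform of an element of $\mathcal C(n(1-\sigma))$. The claim follows from (6), with $t'=t$. □

Dirichlet coordinates are negatively correlated. Nevertheless, increasing functions of the coordinates are nonnegatively correlated with increasing functions of their ratios to a reference coordinate. We prove this by decomposing the covariance into martingale increments, a standard device for correlation inequalities.

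**Lemma 3.** *Let $(W_0,\dots,W_k)$ be a Dirichlet vector with positive parameters. Let $F$ and $K$ be measurable and coordinatewise nondecreasing, with $F$ bounded and $K\ge0$. Write $F=F(W_1,\dots,W_k)$ and $K=K(W_1/W_0,\dots,W_k/W_0)$, and suppose $\mathbb EK<\infty$. Then $\mathbb E[FK]\ge\mathbb EF\,\mathbb EK$.*

*Proof.* By truncation we may assume that $K$ is bounded. Given $\boldsymbol W$, draw $\xi_1,\xi_2,\dots$ independently from $\{0,\dots,k\}$ with probabilities $\boldsymbol W$. Let $F_n$ and $K_n$ be the conditional expectations of $F$ and $K$ given $\xi_1,\dots,\xi_n$. Since the $\xi$'s determine $\boldsymbol W$,

$$\mathrm{Cov}(F,K)=\sum_{n\ge0}\mathbb E[(F_{n+1}-F_n)(K_{n+1}-K_n)].$$

Given $\xi_1,\dots,\xi_n$, the vector $\boldsymbol W$ is Dirichlet with some parameter $\beta$. Denote by $\bar F(\beta)$ and $\bar K(\beta)$ the expectations under $\mathrm{Dir}(\beta)$, and by $\mathbf e_0,\dots,\mathbf e_k$ the unit vectors. The increment of $K_n$ has conditional mean zero, so we may replace $F_n$ by the constant $\bar F(\beta+\mathbf e_0)$. The $n$-th term thus has conditional expectation

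$$\sum_{j=1}^k\frac{\beta_j}{|\beta|}\big[\bar F(\beta+\mathbf e_j)-\bar F(\beta+\mathbf e_0)\big]\big[\bar K(\beta+\mathbf e_j)-\bar K(\beta)\big].$$

Let $\boldsymbol G$ have independent $\mathrm{Ga}(\beta_j,1)$ coordinates, and let $E$ be an independent unit exponential. Normalizing $\boldsymbol G+E\mathbf e_j$ gives $\mathrm{Dir}(\beta+\mathbf e_j)$.

Fix $j\ge1$. The vector $\boldsymbol G+E\mathbf e_j$ has the same total as $\boldsymbol G+E\mathbf e_0$, and its coordinates $1,\dots,k$ are at least as large. So the first bracket is nonnegative. Its ratios to coordinate $0$ are at least those of $\boldsymbol G$, so the second bracket is nonnegative too. □

### A.3 Proof of Theorem 1

Condition on $(\boldsymbol X,\boldsymbol Q,\boldsymbol U)$. By Proposition 1 and Lemma 2, $S_{i,j}$ is distributed as the sum of a nonnegative variable and a variable with density proportional to $y^{\alpha_{i,j}-1}\mathrm e^{-(U_i+b)y}g(y)$, with $g$ nondecreasing. Therefore $(U_i+b)S_{i,j}\ge_{\rm st}\mathrm{Ga}(\alpha_{i,j},1)$.

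Let $F_{i,j}$ be the conditional distribution function of $S_{i,j}$, and $\Gamma_{i,j}$ that of $\mathrm{Ga}(\alpha_{i,j},1)$. Draw the $G_{i,j}$'s independently of $(\boldsymbol Q,\boldsymbol U)$ and of the $\tilde\mu_i^*$'s, and set

$$S_{i,j}=F_{i,j}^{-1}\big(\Gamma_{i,j}(G_{i,j})\big),\qquad\Delta_{i,j}=(U_i+b)S_{i,j}-G_{i,j}\ge0.\tag{15}$$

This proves (8). Drop the index $i$, and write $T=\tilde\mu(\mathbb X)$ and $G_\bullet=\sum_jG_j$. Then (9) holds with

$$D_j=\frac{G_j}{G_\bullet},\qquad1-R=\frac{G_\bullet}{(U+b)T}.$$

By the definition of $U$, the posterior law of $UT$ is $\mathrm{Ga}(N,1)$. With $\Psi$ the digamma function,

$$\mathbb E[R\mid\boldsymbol X]\le\mathbb E[-\log(1-R)\mid\boldsymbol X]=\Psi(N)-\Psi(\alpha_\bullet)+\mathbb E[\log(1+b/U)\mid\boldsymbol X].$$

We have $\Psi'(x)\le x^{-1}+x^{-2}$, $\alpha_\bullet\ge(1-\sigma)N$ and $N-\alpha_\bullet\le a|J|$. Hence $\Psi(N)-\Psi(\alpha_\bullet)$ is bounded by the first term in (10). This settles the case $b=0$.

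Let $b>0$, and put $w(s)=s\,\mathrm e^{b's}\rho(s)$. By (H2),

$$(u+b')^m\tau_m(u)=\int_0^\infty y^{m-1}\mathrm e^{-y}\,w\big(y/(u+b')\big)\,\mathrm dy$$

is nondecreasing in $u$. So is $(u+b')^N\prod_jB_{n_j}(cq_j,u)$. Given $(\boldsymbol X,\boldsymbol Q)$, the density of $U$ is therefore $u\,\zeta(u)$ times a nondecreasing function, where

$$\zeta(u)=\frac{u^{N-2}\mathrm e^{-c\psi(u)}}{(u+b')^N},\qquad\frac{u\zeta'(u)}{\zeta(u)}=\frac{Nb'}{u+b'}-2-cu\tau_1(u).$$

By (H1), $\rho(s)\le\mathrm e^b\rho(1)s^{-1-\sigma}$ on $(0,1]$. Splitting the integral defining $\tau_1$ at $1$ gives $u\tau_1(u)\le C_1(1+u^\sigma)$ for some $C_1$. Set

$$\epsilon=\min\Big\{1,\frac{b'}{4+4cC_1}\Big\},\qquad u_N=\epsilon N^{1/(1+\sigma)}.$$

Suppose $u_N\ge b'$. For $u\le u_N$,

$$\frac{Nb'}{u+b'}\ge\frac{b'}{2\epsilon}N^{\sigma/(1+\sigma)}\ge2+cC_1(1+u_N^\sigma),$$

so $\zeta$ is nondecreasing on $(0,u_N]$. Conditionally on $U\le u_N$, the variable $U$ then dominates the law with density $2u/u_N^2$ on that interval. It follows that $\mathbb E[1/U\mid\boldsymbol X]\le2/u_N$, and hence $\mathbb E[\log(1+b/U)\mid\boldsymbol X]\le2b/u_N$.

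If $u_N<b'$, then $R\le1<b'/u_N$. In both cases (10) holds with $C=\max\{2b,b'\}/\epsilon$. □

### A.4 Proof of Theorem 2

Fix $\boldsymbol Q$ and one sample. Drop the index $i$ and label the distinct values of this sample $1,\dots,k$. Put $q_0=1-\sum_{j\ge1}q_j$ and

$$\alpha_0=\theta+N-\alpha_\bullet=\theta+\sum_{j=1}^k\min\{a,\sigma n_j\}\ge\theta+\sigma>0.$$

Let $S_0$ be the mass that $\tilde\mu$ gives to the values outside the sample, and $T=\sum_{j=0}^kS_j$. We claim that, under the posterior given $\boldsymbol Q$,

$$(S_1/T,\dots,S_k/T)\ \ge_{\rm st}\ (W_1,\dots,W_k),\qquad\boldsymbol W\sim\mathrm{Dir}(\alpha_0,\dots,\alpha_k).\tag{16}$$

*Case $q_0>0$.* The posterior law of $(S_0,\dots,S_k)$ is proportional to

$$\Big(\sum_{j=0}^ks_j\Big)^{-N-\theta}H_{cq_0}(\mathrm ds_0)\prod_{j=1}^ks_j^{n_j}H_{cq_j}(\mathrm ds_j).$$

By Lemma 2 with $b=0$, we may write $S_0=Z_0$ and $S_j=Y_j+Z_j$ for $j\ge1$, where $(\boldsymbol Y,\boldsymbol Z)$ has law proportional to

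$$\Big(\sum_{j=0}^kz_j+\sum_{j=1}^ky_j\Big)^{-N-\theta}\ \prod_{j=0}^kH_{t_j}(\mathrm dz_j)\ \prod_{j=1}^ky_j^{\alpha_j-1}g_j(y_j)\,\mathrm dy_j.$$

Here $t_0=cq_0>0$ and the $g_j$'s are nonnegative and nondecreasing.

Condition on $\boldsymbol Z$, and let $z=\sum_jZ_j$, which is almost surely positive. Put $V_0=z/T$ and $V_j=Y_j/T$. The change of variables $y_j=zv_j/v_0$ has Jacobian $z^kv_0^{-k-1}$, and $T=z/v_0$. Thus $\boldsymbol V$ has conditional density on the simplex proportional to

$$v_0^{\alpha_0-1}\prod_{j=1}^kv_j^{\alpha_j-1}\ \times\ \prod_{j=1}^kg_j(zv_j/v_0).$$

The second factor is a nondecreasing function of the ratios $v_j/v_0$. By Lemma 3, $(V_1,\dots,V_k)\ge_{\rm st}(W_1,\dots,W_k)$ conditionally on $\boldsymbol Z$. Since $S_j/T\ge V_j$, (16) follows.

*Case $q_0=0$.* Take a subordinator with Laplace exponent $\psi$. Realize the untilted $S_0,\dots,S_k$ as its increments over consecutive intervals of lengths $cq_0,\dots,cq_k$, so that $T$ does not depend on the $q_j$'s. The posterior expectation of a bounded continuous function $F$ of $\boldsymbol S/T$ is

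$$\frac{\mathbb E\big[F(\boldsymbol S/T)\,T^{-\theta}\prod_{j\ge1}(S_j/T)^{n_j}\big]}{\mathbb E\big[T^{-\theta}\prod_{j\ge1}(S_j/T)^{n_j}\big]}.$$

The subordinator is almost surely continuous at fixed times, and $\mathbb ET^{-\theta}<\infty$. By dominated convergence, this ratio is continuous in $(q_0,\dots,q_k)$ wherever $q_1,\dots,q_k>0$. Hence (16) extends to $q_0=0$ by a weak limit.

*The coupling.* Restore the index $i$. The samples are independent given $\boldsymbol Q$. By (16), the array $\boldsymbol A=(\tilde p_i(\{X_j^*\}))_{i\le d,\,j\in J_i}$ dominates, conditionally on $(\boldsymbol X,\boldsymbol Q)$, the array $(W_{i,j})_{i\le d,\,j\in J_i}$ formed from independent Dirichlet vectors. The law of the latter does not depend on $\boldsymbol Q$.

Order pairs by $(\boldsymbol Q,\boldsymbol w)\preceq(\boldsymbol Q',\boldsymbol w')$ if $\boldsymbol Q=\boldsymbol Q'$ and $\boldsymbol w\le\boldsymbol w'$ coordinatewise. This is a closed partial order. The coupling theorem recalled above gives a realization of $(\boldsymbol Q,\boldsymbol A)$ and of the $\boldsymbol W_i$'s in which the latter are independent of $\boldsymbol Q$ and $W_{i,j}\le A_{i,j}$ for all $i$ and $j\in J_i$.

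Finally, draw $(\tilde p_1,\dots,\tilde p_d)$ from its posterior conditional law given $(\boldsymbol Q,\boldsymbol A)$, and set

$$\tilde r_i=\Big(\tilde p_i-\sum_{j\in J_i}W_{i,j}\,\delta_{X_j^*}\Big)\Big/W_{i,0}.$$

This measure is nonnegative and has total mass one. □

### A.5 Proof of Theorem 3

Suppose that, for some $a'$, the predictive probability is at least $(n_{1,1}-a')/(\theta+N_1)$ for all $d$ and all data sets with $n_{1,1}\ge1$. Put

$$h(z)=(1+a')f_\sigma(z)+zf_\sigma'(z)=z^{-a'}\big(z^{1+a'}f_\sigma(z)\big)'.$$

The functions $f_\sigma$ and $h$ are continuous, bounded and integrable [14, Section 2.2]. We show that $h\ge0$, which means that $a'\ge a_*(\sigma)$.

*The data.* Let sample 1 contain $n$ copies of $X_1^*$ and $m\ge1$ further values, each observed once. Add $d_1+d_2$ samples of size one. Of these, $d_1\ge1$ equal $X_1^*$ and $d_2\ge1$ equal a value $X^*_{m+2}$ absent from sample 1.

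Write $q_j=\tilde p_0(\{X_j^*\})$. Under $\Lambda_{m+2}$, these masses and the residual mass are $\mathrm{Dir}(1-\sigma_0,\dots,1-\sigma_0,\theta_0+(m+2)\sigma_0)$ by [10]. A sample of size one contributes the factor $q_1$ or $q_{m+2}$ to (7). A value observed once in sample 1 contributes $B_1(q_j,u)=q_j\sigma u^{\sigma-1}$.

By Proposition 1, the posterior of $(q_1,U_1,S_{1,1})$ is therefore proportional to

$$\mathrm{Be}(\mathrm dq)\ u^{\theta+m\sigma-1}\mathrm e^{-(1-q)u^\sigma}(us)^n\mathrm e^{-us}\,\mathrm du\,H_q(\mathrm ds),$$

where $\mathrm{Be}$ is the beta law with parameters $d_1-\sigma_0$ and $d_2+m+\theta_0+\sigma_0$.

By the definition of $U_1$, we have $(\theta+N_1)\,\mathbb E[\tilde p_1(\{X_1^*\})\mid\boldsymbol X]=\mathbb E[U_1S_{1,1}\mid\boldsymbol X]$. So our assumption reads $\mathbb E[U_1S_{1,1}-n+a'\mid\boldsymbol X]\ge0$. For $y>0$, integration by parts gives

$$\int_0^\infty(yz-n+a')(yz)^n\mathrm e^{-yz}f_\sigma(z)\,\mathrm dz=\int_0^\infty(yz)^n\mathrm e^{-yz}h(z)\,\mathrm dz.$$

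Substitute $s=q^{1/\sigma}z$ and $v=(1-q)^{1/\sigma}u$. For $d_2$ large enough to ensure integrability, the assumption becomes

$$\int(1-q)^{-m-\theta/\sigma}\ I_n\Big(\big(\tfrac q{1-q}\big)^{1/\sigma}\Big)\,\mathrm{Be}(\mathrm dq)\ge0,$$

where

$$I_n(\omega)=\int_0^\infty\mathbb E\Big[\chi\Big(\frac{G_n}{\omega z}\Big)\Big]h(z)\,\mathrm dz,\qquad\chi(v)=v^{\theta+m\sigma}\mathrm e^{-v^\sigma},\qquad G_n\sim\mathrm{Ga}(n,1).$$

Since $\theta+m\sigma>0$, both $\chi$ and $I_n$ are bounded and continuous.

*Three limits.* First let $d_1,d_2\to\infty$, with $d_1/(d_1+d_2)$ converging to an arbitrary point of $(0,1)$. The beta law concentrates at that point, and every fixed negative moment of $1-q$ stays bounded. Hence $I_n(\omega)\ge0$ for all $\omega>0$.

Next fix $z_0>0$, take $\omega=n/(m^{1/\sigma}z_0)$ and let $n\to\infty$. Since $G_n/n\to1$ in probability, we get $\int\chi(m^{1/\sigma}z_0/z)\,h(z)\,\mathrm dz\ge0$. Equivalently,

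$$\int_0^\infty\phi(z)^m\,z^{-\theta}h(z)\,\mathrm dz\ge0,\qquad\phi(z)=(z_0/z)^\sigma\,\mathrm e^{1-(z_0/z)^\sigma},$$

for every $m\ge1$.

The function $\phi(z)z^{-\theta}$ is bounded, because $\theta>-\sigma$. Moreover $\phi$ is continuous, vanishes at $0$ and $\infty$, and has a unique maximum at $z_0$. If $h(z_0)<0$, a neighbourhood of $z_0$ dominates the integral as $m\to\infty$ and makes it negative. Hence $h(z_0)\ge0$.

The last assertion of the theorem follows from Theorem 2 and from $a_*(\sigma)>\sigma$ for $\sigma>1/2$. □

### A.6 Proof of Theorem 4

If $b>0$, use the representation (9). If $b=0$, Theorem 2 gives (9) with $R_i=W_{i,0}$ and $D_{i,j}=W_{i,j}/(1-W_{i,0})$. In that case

$$\mathbb E[R_i\mid\boldsymbol X]\le\frac{\theta+ak_i}{\theta+N_i}\le\frac{Ck_i}{N_i}.$$

In both cases $\tilde p_i$ is within distance $R_i$ of $\sum_jD_{i,j}\delta_{X_j^*}$.

Independently of everything else, draw independent variables $E_i\sim\mathrm{Ga}(\alpha_{i\bullet},1)$ and $E_{i,j}\sim\mathrm{Ga}(n_{i,j}-\alpha_{i,j},1)$, where shape zero means the constant $0$. The variables $E_iD_{i,j}+E_{i,j}$ are independent $\mathrm{Ga}(n_{i,j},1)$. Normalizing them defines independent Bayesian bootstraps, and

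$$\Big\|\tilde\beta_i-\sum_jD_{i,j}\delta_{X_j^*}\Big\|\le\frac{\sum_jE_{i,j}}{E_i+\sum_jE_{i,j}}.$$

The right-hand side has mean $(N_i-\alpha_{i\bullet})/N_i\le ak_i/N_i$. Together with the bounds on $R_i$, this proves (12).

For (13), let $A=\mathbb X\setminus\{X_1^*,\dots,X_k^*\}$. Under any coupling $\|\tilde p_i-\tilde\beta_i\|\ge\tilde p_i(A)$. By [2, Theorem 13], the expectation of $\tilde p_i(A)$ given the data and the tables is

$$\frac{\theta+\sigma\bar\ell_{i\bullet}}{\theta+N_i}\cdot\frac{\theta_0+k\sigma_0}{\theta_0+|\boldsymbol\ell|},\qquad|\boldsymbol\ell|=\sum_i\bar\ell_{i\bullet}.$$

Multiply by $\theta+N_i$, sum over $i$, and use $(d\theta+\sigma|\boldsymbol\ell|)/(\theta_0+|\boldsymbol\ell|)\ge\min\{\sigma,\theta/\theta_0\}$. □

### A.7 Proof of Theorem 5

For (i), drop the index $i$, write $p_x=P(\{x\})$, and let $k$ be the number of distinct values in the sample. Averaging over the sample and the bootstrap weights, $\tilde\beta(\{x\})$ has mean $p_x$ and variance at most $2p_x/N$. Therefore

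$$\mathbb E\|\tilde\beta-P\|\le\frac12\sum_x\min\big\{2p_x,\sqrt{2p_x/N}\big\}\le\varepsilon_N(P).$$

Furthermore,

$$\frac{\mathbb Ek}{N}\le\sum_x\min\{p_x,1/N\}\le\varepsilon_N(P),\qquad N^{-1/(1+\sigma)}\le N^{-1/2}\le\varepsilon_N(P).$$

The claim follows from (12).

For (ii), we use the exchangeable bootstrap theorem of [12]. It states that, for a countable Donsker class, the conditional law of $\sqrt{N_i}(\tilde\beta_i-\hat P_i)$ converges in probability to that of the $P_i$-Brownian bridge, in the bounded Lipschitz metric. The bootstraps are conditionally independent, so the convergence is joint, with independent limits.

By (12), replacing each $\tilde\beta_i$ with $\tilde p_i$ changes the joint law, in this metric, by at most

$$2C\sup_{f\in\mathcal F}\|f\|_\infty\sum_{i\le m}\Big(\frac{k_i}{\sqrt{N_i}}+N_i^{1/2-1/(1+\sigma)}\Big).$$

This tends to zero in probability, since $\sigma<1$.

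Finally, $\mathbb Ek/\sqrt N\le\sum_x\min\{\sqrt Np_x,N^{-1/2}\}$, and each summand is at most $\sqrt{p_x}$. Dominated convergence gives the sufficient condition stated after the theorem. □
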